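# Fair Domain Generalization Bounds: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair domain generalization (FairDG) asks for a classifier that remains accurate and fair on a domain absent from training. Lian et al. (2026a) bound the target risk and the target equalized-odds violation by mutual information (MI), using four supporting lemmas. We obtain their risk bound in one line, without its MI term. Their fairness bound is false as printed, because its proof uses an unstated independence condition. We prove a fairness bound without that condition by a single five-step chain. Under the condition, and under a weaker one, our bound implies theirs, with one term fewer and the imbalance factor replaced by its square root. A two-group example refutes the unrestricted statement and shows that our coefficient is optimal within a factor of $\sqrt2$.

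## 1. Introduction

A classifier trained in a few environments is often used in a new one, where both its error and its disparities between groups can change. FairDG studies what the training domains can guarantee about these two quantities. The main result of Lian et al. (2026a) is a pair of such guarantees for any number of classes and groups: a risk bound (their Theorem 1) and a fairness bound (their Theorem 2).

Their proofs compare the target with each source separately, and then pay for the distance from each source to the source mixture. This detour is unnecessary. The risk can be compared with the mixture directly. For fairness, all target groups in a class can be compared with one common distribution. This note makes three contributions:

(1) We prove the risk bound in full, in a stronger form (Theorem 1).

(2) We give a short proof of a corrected fairness bound (Theorem 2). It implies the published inequality under the condition that the published proof uses. A special case bounds unfairness by the two MI terms in the authors' final objective (Theorem 3).

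(3) We show that the published fairness inequality, read with no condition, is false (Theorem 4). We therefore do not prove that literal statement.

## 2. Related Works

Bounding target risk by source risk plus total variation is classical (Ben-David et al. 2010). Theorem 1 is that argument applied to the source mixture. Chen et al. (2022) study how fairness transfers under bounded shift. Pham, Zhang, and Zhang (2023) give three-term FairDG bounds in Jensen–Shannon distance, with the fairness bound stated for binary labels and groups. The closest work is Lian et al. (2026a), whose setting we adopt. Our elementary tools also appear in their proof, and the simplification lies in which distributions are compared.

Within one distribution, it is known that MI controls unfairness. Gupta et al. (2021) treat demographic parity by comparing each group with the marginal and applying a Pinsker-type inequality and Jensen's inequality. Our common reference distribution is a multi-domain version of this device. Xu (2026) bounds conditional covariances by conditional MI. Lian et al. (2026b, Theorem 1) bound in-distribution equalized odds by a constant times the square root of a conditional MI. The zero-shift case of Theorem 3 is of this kind, and we claim no priority for it.

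In federated learning, Hamman and Dutta (2024) show that fairness at every client need not give global fairness, and that it does when client and group are independent. The same confounding drives Theorem 4. Our numerical example has the 90/10 population of their Example 2, with a model that outputs the group instead of the client. We know of no earlier simplification or correction of the FairDG bounds. **Appendix D** compares the proofs.

## 3. Problem Formulation

| Symbol | Meaning |
|---|---|
| $X,Y,G,D$ | input, label, group, source domain |
| $\mathcal Y,\mathcal G,\mathcal D_S$ | finite sets of labels, groups and sources |
| $N$ | number of label–group pairs |
| $\hat Y=\hat f(X)$ | prediction of a measurable model $\hat f:\mathcal X\to\mathcal Y$ |
| $p(y,g,d)$ | joint law of $(Y,G,D)$ in training |
| $P_d,\ P_T$ | laws in source $d$ and in the target |

**Assumption 1.** All domains share $\mathcal Y$ and $\mathcal G$, each of size at least two. A single source domain is allowed.

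**Assumption 2.** Every source has positive weight, and every pair $(y,g)$ has positive probability in every domain. The published statement needs this too, since it conditions on $(y,g)$ in each domain.

Logarithms are natural. We write $\delta(P,Q)=\sup_A|P(A)-Q(A)|$ for total variation. Directly from this formula, $\delta$ satisfies the triangle inequality, is jointly convex, and cannot increase when the same map is applied to both distributions.

**Domain Generalization:** For a loss $\mathcal L$ with values in $[0,C]$, let $\mathcal R_T$ and $\mathcal R_S$ be the expectations of $\mathcal L(\hat f(X),Y)$ under $P_T^{X,Y}$ and $P^{X,Y}=\sum_dp(d)P_d^{X,Y}$. The published risk bound is

$$\mathcal R_T\le \mathcal R_S+C\,\delta(P_T^{X,Y},P^{X,Y})+C\sqrt{I(D;\hat Y,Y)/2}.\tag{R}$$

**Algorithmic Fairness:** Let $T_{yg}$ be the target law of $\hat Y$ given $(y,g)$. The target violation of equalized odds (EOD; Hardt, Price, and Srebro 2016) is

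$$\Delta_T=\frac{2}{N(|\mathcal G|-1)}\sum_y\sum_{\{g,g'\}\subset\mathcal G}\delta(T_{yg},T_{yg'}).$$

Define the shift term and the two information terms by

$$S=\frac2N\sum_{y,g}\delta\Big(P_T^{X|y,g},\ \sum_dp(d)P_d^{X|y,g}\Big),$$

$$I_G=I(G;\hat Y\mid Y,D),\qquad I_D=I(D;\hat Y\mid Y,G).$$

We measure balance overall and within sources by

$$\kappa=N\min_{y,g}p(y,g),\qquad \kappa_*=N\min_{y,g,d}p(y,g\mid d).$$

Since a minimum is at most an average, $0<\kappa_*\le\kappa\le1$. The published fairness bound is

$$\Delta_T\le\frac{\sqrt{2I_G}}{\kappa}+S+\frac{\sqrt{2I_D}}{\kappa}.\tag{F}$$

Its proof uses the following condition without stating it (see **Appendix D**):

$$p(d\mid y,g)=p(d)\quad\text{for all }y,g,d.\tag{H}$$

## 4. Theoretical Bounds

The proofs are in **Appendix B**. The only lemma needed for the upper bounds is Pinsker's inequality, stated in **Appendix A** and proved in **Appendix C**.

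**Theorem 1 (target risk).** For every loss with values in $[0,C]$,

$$\mathcal R_T\le\mathcal R_S+C\,\delta(P_T^{X,Y},P^{X,Y}).$$

**Takeaways:** Inequality (R) holds in full generality, and its last term can be deleted.

**Theorem 2 (target EOD violation).** For any number of classes, groups and sources,

$$\Delta_T\le\underbrace{S}_{\textbf{Term (1)}}+\underbrace{\sqrt{2I_G/\kappa_*}}_{\textbf{Term (2)}}.$$

**Term (1)** is exactly the shift term of (F). **Term (2)** replaces both of its MI terms. Three consequences follow by comparing coefficients.

- Under (H) we have $\kappa_*=\kappa$. Then (F) holds with $I_D$ deleted and $1/\kappa$ improved to $1/\sqrt\kappa$.
- More generally, (F) holds with $I_D$ deleted whenever $\kappa_*\ge\kappa^2$.
- If the minimum in the denominators of (F) is also taken over source domains, so that $\kappa$ becomes $\kappa_*$, then (F) holds with no further condition.

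**Takeaways:** Fairness within the sources controls fairness on the target, up to shift, provided each source represents every label–group pair adequately.

## 5. An Information-Theoretic View

When some source nearly omits a group, $\kappa_*$ is small and it can be better to pool the sources. Let $\bar S$ be $S$ with the weights $p(d)$ replaced by $p(d\mid y,g)$. The mixture in $\bar S$ is the actual training law of $X$ given $(y,g)$, and $\bar S=S$ under (H). We call (F) with $\bar S$ in place of $S$ its *pooled form*.

**Theorem 3 (pooled sources).** With no independence condition,

$$\Delta_T\le\bar S+\sqrt{2I(G;\hat Y\mid Y)/\kappa},$$

and

$$I(G;\hat Y\mid Y)\le I_G+\min\{I(D;\hat Y\mid Y),\ I(G;D\mid Y)\}.$$

Hence the pooled form of (F) holds whenever $G\perp D\mid Y$. It holds always if $I_D$ is replaced by $I(D;\hat Y\mid Y)$.

**Takeaways:** The final objective of Lian et al. (2026a, Eq. 8) penalizes $I_G$ and $I(D;\hat Y\mid Y)$. Theorem 3 justifies this choice without relying on (F).

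**Theorem 4 (a correction is necessary).**

(a) There is an instance with two classes, two groups and two sources in which $\Delta_T=1$ and the right side of (F), in either form, is below $0.81$. The right side can be made arbitrarily small while $p(y,g)$ stays uniform.

(b) Suppose there are two groups and $p(y,g)$ is uniform. Unless $G\perp D\mid Y$, both forms of (F) fail for some input distributions and model.

(c) For each $\kappa_*\in(0,1]$, Theorem 2 becomes false if Term (2) is multiplied by a constant smaller than $1/\sqrt{2-\kappa_*}$.

By (a), no coefficient depending only on $p(y,g)$ repairs (F). In the balanced two-group case, (b) and Theorem 3 show that $G\perp D\mid Y$ is exactly the condition under which the pooled form always holds. By (c), our coefficient is optimal at $\kappa_*=1$ and within a factor of $\sqrt2$ elsewhere.

## 6. Conclusion

Comparing the target directly with a source mixture gives short proofs of both FairDG guarantees and removes one term from each. The published risk bound holds as stated. The published fairness bound needs a condition on how labels and groups are spread over the sources. Theorems 2 and 3 are unconditional replacements, and each implies it under (H).

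# Supplementary Material

## A. Lemma

**Lemma 1 (Pinsker's inequality).** For distributions $P,Q$ on a finite set, $2\delta(P,Q)\le\sqrt{2\,\mathrm{KL}(P\|Q)}$.

## B. Proofs of Theorems

**Proof of Theorem 1.** With $\ell=\mathcal L(\hat f(X),Y)$,

$$\mathcal R_T-\mathcal R_S=\int_0^C\big[P_T^{X,Y}(\ell>s)-P^{X,Y}(\ell>s)\big]\,ds\le C\,\delta(P_T^{X,Y},P^{X,Y}).\qquad\blacksquare$$

**Proof of Theorem 2.** Let $Q_{ygd}$ and $Q_{yd}$ be the training laws of $\hat Y$ given $(y,g,d)$ and $(y,d)$. By the definition of conditional MI,

$$I_G=\sum_{y,g,d}p(y,g,d)\,\mathrm{KL}(Q_{ygd}\|Q_{yd}).$$

Put $M_{yg}=\sum_dp(d)Q_{ygd}$ and $M_y=\sum_dp(d)Q_{yd}$. Let $\mathbb E_u$ average over $(y,g,d)$ with the probability weights $p(d)/N$. Then

$$\begin{aligned}
\Delta_T&\overset{(1)}\le 2\,\mathbb E_u\,\delta(T_{yg},M_y)\\
&\overset{(2)}\le S+2\,\mathbb E_u\,\delta(M_{yg},M_y)\\
&\overset{(3)}\le S+2\,\mathbb E_u\,\delta(Q_{ygd},Q_{yd})\\
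&\overset{(4)}\le S+\sqrt{2\,\mathbb E_u\,\mathrm{KL}(Q_{ygd}\|Q_{yd})}\\
&\overset{(5)}\le S+\sqrt{2I_G/\kappa_*}.
\end{aligned}$$

1. Apply the triangle inequality through $M_y$. Each group lies in $|\mathcal G|-1$ pairs.
2. Apply the triangle inequality through $M_{yg}$. The laws $T_{yg}$ and $M_{yg}$ are the images under $\hat f$ of the two laws compared in $S$.
3. Use the joint convexity of $\delta$.
4. Use Lemma 1 and the concavity of the square root.
5. Use $\mathrm{KL}\ge0$ and $p(d)/N\le p(y,g,d)/\kappa_*$, which holds by the definition of $\kappa_*$. $\blacksquare$

**Proof of Theorem 3.** Treat the pooled training distribution as a single source. Then $S$, $\kappa_*$ and $I_G$ become $\bar S$, $\kappa$ and $I(G;\hat Y\mid Y)$, so Theorem 2 gives the first inequality.

By the chain rule, $I(G;\hat Y\mid Y)$ is at most each of

$$I(G,D;\hat Y\mid Y)=I(D;\hat Y\mid Y)+I_G,\qquad I(G;D,\hat Y\mid Y)=I(G;D\mid Y)+I_G.$$

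(The first of these comparisons also appears as Eq. 7 of Lian et al. 2026a.) The claims about (F) follow from $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $\kappa\le1$. $\blacksquare$

**Proof of Theorem 4.** Let $\mathcal X=\mathcal G=\{-1,1\}$, let $p(y,g)$ be uniform, and fix $t\in(0,1]$. In every domain, including the target, set

$$\Pr(X=1\mid y,g)=\frac{1+tg}{2}.$$

Give $(Y,G)$ the uniform law in the target, and let $\hat f$ send the two inputs to two different labels. The law of $X$ given $(y,g)$ does not depend on the domain, so

$$S=\bar S=0,\qquad I_D=0,\qquad\kappa=1,\qquad\Delta_T=t.$$

Both forms of (F) therefore assert that $t\le\sqrt{2I_G}$.

*(a)* Take two classes and $t=1$, so that $X=G$. Obtain $D\in\{-1,1\}$ by flipping the sign of $G$ with probability $q\in(0,\frac12]$, independently of $(Y,G)$. Assumptions 1 and 2 hold, and

$$I_G=H(G\mid Y,D)=-q\log q-(1-q)\log(1-q).$$

At $q=0.1$, the group proportions are 90/10 and 10/90 in the sources and 50/50 in the target. Here $I_G<0.326$, so $\sqrt{2I_G}<0.81$, while $\Delta_T=1$. (Measuring MI in bits gives $\sqrt{2I_G}<0.97$, still a violation.) Finally, $I_G\to0$ as $q\to0$.

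*(b)* Take $t<1$ and the given law $p(y,g,d)$. Put $\mu=\mathbb E[G\mid Y,D]$ and $v=\mathbb E(G-\mu)^2=1-\mathbb E\mu^2$. Writing $\mathrm{kl}$ for the divergence between Bernoulli laws,

$$I_G=\mathbb E\ \mathrm{kl}\Big(\frac{1+tG}2\,\Big\|\,\frac{1+t\mu}2\Big).$$

Every $s$ between these two arguments satisfies $s(1-s)\ge(1-t^2)/4$. Identity (K) in Appendix C then gives $I_G\le t^2v/(2(1-t^2))$, that is,

$$\sqrt{2I_G}\le t\sqrt{\frac{v}{1-t^2}}.\tag{$*$}$$

If $G$ and $D$ are dependent given $Y$, then $\mu$ is not identically zero, so $v<1$. Any $t$ with $0<t^2<1-v$ gives $\sqrt{2I_G}<t$.

*(c)* For the law of $(Y,G,D)$ in (a), we have $\kappa_*=2q$ and $v=4q(1-q)=\kappa_*(2-\kappa_*)$. By $(*)$,

$$\sqrt{2I_G/\kappa_*}\le\Delta_T\sqrt{\frac{2-\kappa_*}{1-t^2}}.$$

Since $S=0$, letting $t\to0$ proves the claim. $\blacksquare$

## C. Proof of the Lemma

**Proof of Lemma 1.** This is the textbook argument (Cover and Thomas 2006). Differentiating in $b$ shows that

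$$\mathrm{kl}(a\|b)=\int_a^b\frac{s-a}{s(1-s)}\,ds,\tag{K}$$

with endpoint values understood as limits. Since $s(1-s)\le\frac14$, we get $\mathrm{kl}(a\|b)\ge2(a-b)^2$. For any event $A$, the log-sum inequality now gives

$$\mathrm{KL}(P\|Q)\ge\mathrm{kl}\big(P(A)\,\|\,Q(A)\big)\ge2\big(P(A)-Q(A)\big)^2.$$

Maximize over $A$. $\blacksquare$

## D. Comparisons with the Previous Proofs

| | Lian et al. (2026a) | This note |
|---|---|---|
| Supporting lemmas besides Pinsker | four | none |
| Risk proof | via each source, then an MI estimate | one integral |
| EOD violations of individual sources | introduced, averaged and bounded | not used |
| Reductions from group pairs to groups | two | one |
| MI estimates in the fairness proof | two | one |
| Fairness coefficient under (H) | $1/\kappa$ | $1/\sqrt\kappa$ |

**Where (H) enters.** The published proof of (F) uses it in two places.

First, an inequality already summed over $y$ and $g$ is averaged with weights $p(d\mid y,g)$, and these weights are then moved inside the sums over $y$ and $g$. This treats the weights as independent of $(y,g)$, which is (H). In the example of Theorem 4(a), every source has EOD violation $1$, yet that argument bounds their average by $0.81$.

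Second, their Lemma 4 is applied with the $p(d)$-mixture in the role of the conditional law given $(y,g)$. That conditional law has weights $p(d\mid y,g)$.

**Summary:** Passing through individual sources creates the extra MI terms in (R) and (F), and it leads to both problematic steps. The proof of Theorem 2 uses one reference law $M_y$ per class and changes weights only once, in step (5), where every summand is nonnegative.
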